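# Moderate deviation probabilities of iterated bootstrap empirical measures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For the mean of independent identically distributed observations, the zone in which the moderate deviation principle (MDP) holds is known exactly ([6], [11]). For tails of Weibull type the transition to non-Gaussian behaviour is known as well ([2], [12]). Ermakov [7] observed that one bootstrap resampling can narrow this zone by a power of the sample size. We ask what happens when the resampling is repeated. Does every further step narrow the zone again, and what replaces the Gaussian exponent outside it?

Large deviation principles for a single resampling are proved in [14]. Relative errors of bootstrap tail approximations are studied in [15] and, for Gaussian multipliers, in [10]. Theorem 3.1 of [7] gives a sufficient condition for the unconditional MDP. Theorem 3.2 there shows that the Gaussian exponent is lost slightly further out, but does not identify the true exponent. For particle systems with a fixed number of steps, the MDP is proved in [3] for bounded functions and in [4] also for unbounded ones. The latter result assumes a mixing mutation at every step, which removes the effect studied here.

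Our answer has three parts.

First, one variational formula gives the exponent for every law with finite variance and for any number of resamplings, fixed or growing. It requires no regularity of the tails. To our knowledge it is new even for one resampling.

Second, only the first resampling costs a power of $n$. For Weibull tails each further one replaces a logarithm in the boundary of the zone by its next iterate. After about $\log^* n$ steps the boundary depends only on the effective sample size.

Third, from that point on, the sufficient conditions (2.3) and (3.1) of [7], adjusted to the effective sample size, are necessary and sufficient.

The setting is as follows:

- $(S,\mathcal F)$ is a measurable space;
- $\mathbf P_{n,0}$ is a probability measure on it, usually a fixed measure $\mathbf P$;
- for $j\ge1$, $\mathbf P_{n,j}$ is the empirical measure of $n$ conditionally independent draws from $\mathbf P_{n,j-1}$.

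Thus $\mathbf P_{n,1}$ is the empirical measure, $\mathbf P_{n,2}$ is Efron's bootstrap empirical measure [5], and the later terms are those of the iterated bootstrap [9]. The same chain is the neutral Wright–Fisher model. We study the law of its $m$-th term, on the logarithmic scale.

The non-Gaussian deviations come from large observations that are copied many times. This mechanism appears in the proof of Theorem 3.2 of [7] and, for random walks in random scenery, in [8]. The use of iterated generating functions for tail bounds is borrowed from critical branching processes [13].

Section 2 states the variational formula. Section 3 gives the criteria for the unconditional and conditional MDP, and Section 4 treats Weibull tails. The proofs are in Sections 5–7.

We use the following notation:

- $\mathbf Qf=\int f\,d\mathbf Q$, and $\chi(A)$ is the indicator of $A$;
- $\Pr$ and $\mathbf E$ refer to the law of the whole chain;
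- $L(u)=\log(1+u)$ and $\psi(t)=e^t-1$, with $j$-fold iterates $L_j$ and $\psi_j$;
- $\log^*u=\min\{j\ge0: L_j(u)\le1\}$.

## 2. Moderate deviation probabilities of iterated bootstrap means

### 2.1. Basic definitions

Let $m=m_n\ge2$ be integers, put $k=m-1$, and let $b=b_n>0$ satisfy
$$b\to0,\qquad v=v_n=nb^2/m\to\infty. \tag{2.1}$$
Nothing else is assumed about these sequences, and all statements hold along subsequences. The functions $f=f_n$ satisfy the following condition.

**A.** We have $\mathbf P_{n,0}f=0$, $\ \mathbf P_{n,0}f^2\to\sigma^2\in[0,\infty)$, and
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbf P_{n,0}\big(f^2\chi(|f|>K)\big)=0 .$$

For fixed $\mathbf P$ and $f$, this says only that $f$ is centred and has finite variance.

### 2.2. Rate function

For $r>0$ with $\mathbf P_{n,0}(f\ge r)>0$ put
$$\ell_n(r)=\max\Big\{1,\ \log\frac{b^2}{\mathbf P_{n,0}(f\ge r)}\Big\},\qquad s_n(r)=\frac{mL_k(\ell_n(r))}{br}.$$
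Infima over $r$ are taken over these values, with $\inf\emptyset=\infty$. For $x>0$ define
$$R_n(x)=\inf_{r}\ \min_{0\le y\le x}\Big\{\frac{(x-y)^2}{2\sigma^2}+\frac{\ell_n(r)}v+y\,s_n(r)\Big\}. \tag{2.2}$$
If $\sigma=0$, only $y=x$ is allowed and the first term is zero.

The first term is the price of a Gaussian deviation of size $(x-y)b$. The second is the price of a surviving observation of size $r$. The third is the price of $nby/r$ copies, at $L_k(\ell_n(r))$ each.

Equivalently,
$$R_n(x)=\inf_r\Big\{\frac{\ell_n(r)}v+H_x(s_n(r))\Big\},\qquad H_x(s)=\sup_{0\le\lambda\le s}\Big(\lambda x-\frac{\lambda^2\sigma^2}2\Big). \tag{2.3}$$
If $\sigma>0$, condition A gives $r_0>0$ with $\liminf\mathbf P_{n,0}(f\ge r_0)>0$. For large $n$ we then have
$$\ell_n(r_0)=1,\qquad R_n(x)\le \frac{x^2}{2\sigma^2}+\frac1v. \tag{2.4}$$

### 2.3. The variational formula

**Theorem 2.1.** *Assume (2.1) and A. For all $x>0$ and $C>0$,*
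$$\min\big\{-v^{-1}\log\Pr(\mathbf P_{n,m}f>xb),\,C\big\}-\min\{R_n(x),C\}\to0 .$$
*In particular, if $\sigma>0$, then*
$$\log\Pr(\mathbf P_{n,m}f>xb)=-vR_n(x)+o(v).$$

**Remark.** The case $\sigma=0$ covers deviations far beyond the Gaussian zone. For a fixed $f$ and a deviation $t_n\gg b_n$, apply the theorem to $(b_n/t_n)f$. The restriction $m\ge2$ is needed: for $m=1$ and the tail $e^{-r^\gamma}$, $\gamma<1$, formula (2.2) does not give the constant found in [12].

After many resamplings the exponent depends on $n$ and $m$ only through $n/m$.

**Theorem 2.2.** *If $m/\log^*v\to\infty$, Theorem 2.1 holds with $s_n(r)$ replaced by $2/(br)$.*

## 3. Moderate deviation principle for iterated bootstrap empirical measures

### 3.1. A necessary and sufficient condition

Under A with $\sigma>0$, we say that *the MDP holds for $f$* if $\mathbf P_{n,m}f/b$ satisfies the large deviation principle with speed $v$ and rate $x^2/(2\sigma^2)$. Put
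$$\kappa_n(f)=\inf_r\{\ell_n(r)/v+s_n(r)\}.$$

For measures we use the topologies of [7]. Let $\Sigma$ be a set of $\mathbf P$-square integrable functions containing all bounded measurable ones. Let $\Lambda_{0\Sigma}$ be the space of finite signed measures $\mathbf G$ with $\mathbf G(S)=0$ that integrate every $f\in\Sigma$. The maps $\mathbf G\mapsto\mathbf Gf$, $f\in\Sigma$, generate the topology $\tau_\Sigma$ and the $\sigma$-field $\sigma_\Sigma$. Put $\rho_0^2(\mathbf G)=\frac12\int(d\mathbf G/d\mathbf P)^2d\mathbf P$ if $\mathbf G\ll\mathbf P$, and $\rho_0^2(\mathbf G)=\infty$ otherwise.

**Theorem 3.1.** *Assume (2.1).*

*(i) Under A with $\sigma>0$, the MDP holds for $f$ if and only if*
$$\kappa_n(f)\to\infty\quad\text{and}\quad\kappa_n(-f)\to\infty. \tag{3.1}$$

*(ii) Let $\mathbf P_{n,0}=\mathbf P$. Then $(\mathbf P_{n,m}-\mathbf P)/b$ satisfies the large deviation principle in $(\Lambda_{0\Sigma},\tau_\Sigma,\sigma_\Sigma)$, with speed $v$ and rate $\rho_0^2$, if and only if $f-\mathbf Pf$ satisfies (3.1) for every $f\in\Sigma$ of positive variance.*

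### 3.2. The condition after $\log^*n$ resamplings

**Theorem 3.2.** *Assume (2.1) and A with $\sigma>0$. The condition*
$$\lim_{n\to\infty}\frac m{nb^2}\log\Big(\frac nm\,\mathbf P_{n,0}\big(|f|>\epsilon/b\big)\Big)=-\infty\quad\text{for every }\epsilon>0 \tag{3.2}$$
*implies the MDP for $f$. If $\liminf m/\log^*v>1$, it is also necessary.*

This is condition (3.1) of [7], applied to all multiples of $f$, with $n/m$ in place of $n$. The example in Section 4 shows that the constant 1 cannot be lowered.

### 3.3. Conditional moderate deviation principle

Let $X_1,X_2,\dots$ be independent with law $\mathbf P$, and let $\widehat{\mathbf P}_n$ be the empirical measure of the first $n$. We fix the observations and start the chain from $\mathbf P_{n,0}=\widehat{\mathbf P}_n$.

**Theorem 3.3.** *Assume (2.1), and let $f$ have variance $\sigma^2\in(0,\infty)$ under $\mathbf P$.*

*(i) Let $b_n$ decrease, $\liminf m/\log^*v>1$ and $\log m=O(v)$. The conditional MDP for $f-\widehat{\mathbf P}_nf$ holds almost surely if and only if*
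$$\sum_n\mathbf P(|f|>\epsilon/b_n)<\infty\quad\text{for every }\epsilon>0 .$$

*(ii) Let $m/\log^*v\to\infty$ and $\log m=o(v)$. Put $M_n=\max_{i\le n}f(X_i)-\widehat{\mathbf P}_nf$. Almost surely, for all $x>0$,*
$$v^{-1}\log\Pr\big(\mathbf P_{n,m}f-\widehat{\mathbf P}_nf>xb\big)=-H_x\Big(\frac2{bM_n}\Big)+o(1).$$

The series in (i) is the one in condition (2.3) of [7].

## 4. Deviation probabilities for Weibull tails

**Theorem 4.1.** *Let $\mathbf P_{n,0}=\mathbf P$, $\mathbf Pf=0$, $\mathbf Pf^2=\sigma^2<\infty$, and $\log\mathbf P(f\ge r)\sim-r^\gamma$ as $r\to\infty$, where $\gamma>0$. Let $m\ge2$, and let $t=t_n>0$ be bounded with $nt^2/m\to\infty$. Put $c_n=L_{m-1}\big((nt/m)^{\gamma/(1+\gamma)}\big)$. Then*
$$-\log\Pr(\mathbf P_{n,m}f>t)\sim\min_{0\le y\le t}\Big\{\frac{n(t-y)^2}{2m\sigma^2}+(1+\gamma)\Big(\frac{nyc_n}\gamma\Big)^{\gamma/(1+\gamma)}\Big\}. \tag{4.1}$$

**Example.** Suppose in addition that $f$ is bounded below. Comparing the two terms in (4.1) at $t=b$, we see that the MDP holds exactly when $b^{2+\gamma}=o\big((m/n)(mc_n)^\gamma\big)$. By Lemma 5.1 below, the zones are as follows.

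| Number of sampling steps | Zone of the MDP |
|---|---|
| $m=1$, $\gamma<1$ (classical) | $b=o\big(n^{-(1-\gamma)/(2-\gamma)}\big)$ |
| $m\ge2$ fixed | $b=o\big(n^{-1/(2+\gamma)}L_{m-1}(n)^{\gamma/(2+\gamma)}\big)$ |
| $\liminf m/\log^*n>1$ | $b=o\big((n/m)^{-1/(2+\gamma)}\big)$ |

For $m=2$ this agrees with the example after Theorem 3.2 of [7], once the sign of $\delta$ there is reversed, as condition (3.2) of that paper requires.

If $\limsup m/\log^*n\le1$, then $mc_n\to\infty$. The MDP then holds at $b=(m/n)^{1/(2+\gamma)}$, while the limit in (3.2) equals $-\epsilon^\gamma$. Here $\log^*v=\log^*n+O(1)$, so the threshold in Theorem 3.2 is sharp.

## 5. Proof of the upper bound in Theorem 2.1

In the proofs we write $\mathbf P_j=\mathbf P_{n,j}$, $\ell=\ell_n$ and $s=s_n$, and take $n$ large. By A, for each $c>0$,
$$\mathbf P_0(|f|\ge c/b)=o(b^2),\qquad \mathbf P_0\big(|f|\chi(|f|\ge c/b)\big)=o(b). \tag{5.1}$$

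**Lemma 5.1.** *Let $k\ge1$ and $m=k+1$.*

*(i) We have $mL_k(u)\ge1$ for $u\ge1$, and $\psi_m(t)\le t/(1-mt/2)$ for $0\le t<2/m$. If $0<\epsilon\le1$ and $-\infty<t\le\epsilon/m$, then $\psi_m(t)\le t+(1+\epsilon)mt^2/2$.*

*(ii) If $u\ge1$ and $i=k-\log^*u\ge0$, then $L_{i+1}(1)\le L_k(u)\le L_i(1)$. Moreover $iL_i(1)\to2$ as $i\to\infty$.*

*(iii) If $0<u\le u'$, then $1\le L_k(u')/L_k(u)\le L(u')/L(u)$.*

*(iv) Let $0<\delta<1$. As $u\to\infty$, uniformly in $k$,*
$$mL_k(u)=O(\log^2u),\qquad \psi_m'\big((1-\delta)L_k(u)\big)\le e^{o(u)} .$$

*Proof.* The inequalities $2u/(2+u)\le L(u)\le u/\sqrt{1+u}$ give
$$\frac1{1+\sqrt{1+u}}\le\frac1{L(u)}-\frac1u\le\frac12 . \tag{5.2}$$
Hence $1/L_j(u)\le1/u+j/2$. Since $\psi_j$ is the inverse of $L_j$, this proves (i) except for negative $t$. For $t<0$, use $t\le\psi_j(t)\le0$ and the bound $\psi(w)-w\le w^2/2$ for $w\le0$.

Part (ii) follows from $L(1)\le L_{\log^*u}(u)\le1$ and (5.2). Part (iii) holds because $L_{k-1}$ is concave and vanishes at zero.

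Since $L(u)\le u\log2$ for $u\ge1$, we have $\log^*u=O(\log u)$. For $k\le2\log^*u$ this gives $mL_k(u)\le mL(u)=O(\log^2u)$. For larger $k$, part (ii) gives $mL_k(u)=O(1)$.

Finally, put $t=L_k(u)$. By convexity,
$$\psi_m'((1-\delta)t)\le\frac2{\delta t}\,\psi_m((1-\delta/2)t).$$
If $k\le u$, then $1/t\le u+1$, and convexity gives $\psi_{k-1}((1-\delta/2)t)\le(1-\delta/2)L(u)$. Thus $\psi_m((1-\delta/2)t)\le\exp\{(1+u)^{1-\delta/2}\}$. If $k>u$, then $mt\to2$ by (ii), and (i) gives $\psi_m((1-\delta/2)t)\le3t/\delta$. Both cases yield (iv). ∎

**Lemma 5.2.** *Let $g$ and $h$ be bounded and measurable, with $h\ge0$ and $g\ge-a$ for some $a\ge0$. Then*
$$\mathbf E\,e^{n\mathbf P_mg}\le e^{n\mathbf P_0\psi_m(g)}, \tag{5.3}$$
$$\mathbf E\big[(\mathbf P_mh)\,e^{n\mathbf P_mg}\big]\le e^{ma}\,\mathbf P_0\big(h\psi_m'(g)\big)\,e^{n\mathbf P_0\psi_m(g)}. \tag{5.4}$$
*For $A\in\mathcal F$ and $1\le j\le n$,*
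$$\Pr(\mathbf P_j(A)>0)\le7n\mathbf P_0(A)/j. \tag{5.5}$$

*Proof.* Given $\mathbf P_{j-1}$, the mean of $e^{n\mathbf P_jg}$ is $(\mathbf P_{j-1}e^g)^n\le e^{n\mathbf P_{j-1}\psi(g)}$. The mean of $(\mathbf P_jh)e^{n\mathbf P_jg}$ is
$$\mathbf P_{j-1}(he^g)(\mathbf P_{j-1}e^g)^{n-1}\le e^a\,\mathbf P_{j-1}(h\psi'(g))\,e^{n\mathbf P_{j-1}\psi(g)} .$$
Since $\psi(g)\ge g\ge-a$, iteration gives (5.3) and (5.4).

Let $a_i$ be the expected number of distinct ancestors, $i$ steps back, of the $n$ members of a sample. Jensen's inequality and Taylor's formula give
$$a_{i+1}\le n\big(1-(1-1/n)^{a_i}\big)\le a_i-\frac{a_i(a_i-1)}{2en}.$$
So $1/(a_i-1)$ increases by at least $1/(2en)$ at each step. As $a_0=n$, we get $a_{j-1}\le1+2en/j\le7n/j$. The ancestry is independent of the values in the first sample, and (5.5) follows. ∎

We now prove the upper bound. Fix $x$, $C$ and $\delta\in(0,1)$, and put $\bar R=\min\{R_n(x),C\}$. Constants in $O(\delta)$ depend only on $x$, $C$ and $\sigma$.

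Let $F(r)=\mathbf P_0(f\ge r)$. Extend $\ell$ by $\ell(r)=1$ for $r\le0$, and by $\ell(r)=\infty$ for $r>0$ with $F(r)=0$. Since $\mathbf P_0(F(f)\le t)\le t$, we have
$$\mathbf P_0(\ell(f)>z)\le b^2e^{-z}\quad(z\ge1),\qquad \mathbf P_0\big(\chi(B)F(f)^{-1/2}\big)\le2\mathbf P_0(B)^{1/2}\quad(B\in\mathcal F). \tag{5.6}$$
For $i\ge1$ define
$$S_i=\{\ell(f)\le i\delta v\},\qquad s_i=\inf\{s(r):r>0,\ \ell(r)\le i\delta v\}.$$
By (2.3) and (2.4),
$$R_n(x)\le i\delta+H_x(s_i). \tag{5.7}$$

Let $I$ be the first $i$ with $s_i<\delta$ or $i\delta\ge C$. Then $I\le I_0=\lceil C/\delta\rceil$ and $\bar R\le I\delta+\delta x$. If $I=1$, the required bound is trivial. Otherwise (5.5) and (5.6) give
$$\Pr(\mathbf P_m(S_{I-1}^c)>0)\le7v\,e^{-(I-1)\delta v}\le e^{-v(\bar R-O(\delta))+o(v)}. \tag{5.8}$$

Put $\bar\lambda=x/\sigma^2$ if $\sigma>0$, and $\bar\lambda=C/x$ if $\sigma=0$. For $1\le i<I$ let
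$$f_i=\max\{f,-1/b\}\chi(S_i),\qquad\lambda_i=(1-\delta)\min\{s_i,\bar\lambda\},\qquad g_i=\lambda_ibf_i/m .$$
Then $g_i\ge-\bar\lambda/m$. On $S_i\cap\{f>0\}$ we have $s(f)\ge s_i\ge\delta$ and $\ell(f)\le Cv$. On this set, therefore,
$$g_i\le(1-\delta)L_k(\ell(f)),\qquad bf\le mL_k(Cv)/\delta=e^{o(v)}. \tag{5.9}$$
By Lemma 5.1(iv), $\sup\psi_m'(g_i)\le e^{o(v)}$.

We claim that
$$n\mathbf P_0\psi_m(g_i)\le\lambda_i^2\sigma^2v/2+o(v). \tag{5.10}$$
Fix $\epsilon\in(0,1]$ and let $B=\{f>\epsilon/(\bar\lambda b)\}$. By (5.1), $\mathbf P_0(B)=o(b^2)$, so $\ell(f)\to\infty$ uniformly on $B$. On $B\cap S_i$, Lemma 5.1(iv) and (5.9) give
$$\psi_m(g_i)\le g_i\psi_m'(g_i)\le m^{-1}e^{\ell(f)/2}=m^{-1}b\,F(f)^{-1/2},$$
and $g_i=0$ on $B\setminus S_i$. By (5.6), the contribution of $B$ to (5.10) is $(nb/m)\,o(b)=o(v)$.

Outside $B$ we have $g_i\le\epsilon/m$, so the quadratic bound of Lemma 5.1(i) applies. Its linear term contributes at most $\lambda_i(v/b)\,\mathbf P_0\max\{f,-1/b\}$, which is $o(v)$ by (5.1). Its quadratic term contributes at most $(1+\epsilon)\lambda_i^2v\,\mathbf P_0f^2/2$. Letting $\epsilon\to0$ proves (5.10).

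Put $h_1=1$ and $h_i=I_0f\chi(S_i\setminus S_{i-1})/(\delta b)$ for $2\le i<I$. These functions are nonnegative. By (5.6) and (5.9),
$$\mathbf P_0h_i\le e^{-(i-1)\delta v+o(v)} .$$
Suppose that $\mathbf P_mf>xb$ and $\mathbf P_m(S_{I-1}^c)=0$. Take the largest $i<I$ with $\mathbf P_mh_i\ge1$. The higher layers contribute at most $\delta b$ to $\mathbf P_mf$, so $\mathbf P_mf_i>(x-\delta)b$. By Markov's inequality, (5.4) and (5.10),
$$\begin{aligned}\Pr\big(\mathbf P_mh_i\ge1,\ \mathbf P_mf_i>(x-\delta)b\big)&\le e^{-\lambda_i(x-\delta)v}\,\mathbf E\big[(\mathbf P_mh_i)e^{n\mathbf P_mg_i}\big]\\&\le\exp\big\{-v\big[(i-1)\delta+\lambda_i(x-\delta)-\lambda_i^2\sigma^2/2\big]+o(v)\big\}.\end{aligned}$$
The expression in square brackets is at least $i\delta+\min\{H_x(s_i),C\}-O(\delta)$. By (5.7) this is at least $\bar R-O(\delta)$. Summing over $i$, adding (5.8) and letting $\delta\to0$, we obtain
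$$\log\Pr(\mathbf P_mf>xb)\le-v\bar R+o(v).\qquad∎$$

## 6. Proof of the lower bound in Theorem 2.1

We use the standard entropy inequality. If a law $Q$ has relative entropy $\mathcal K$ with respect to $\Pr$, then for every event $E$ with $Q(E)>0$,
$$\log\Pr(E)\ge-(\mathcal K+\log2)/Q(E). \tag{6.1}$$

The first lemma produces the Gaussian part of the deviation.

**Lemma 6.1.** *Let $\mathbf P_j'$, $0\le j\le m$, be a resampling chain with sample sizes $n_j\in[(1-b)n,n]$. Let $\mathbf P_0'$ satisfy A, with $\mathbf P_0'f=o(b)$ in place of $\mathbf P_0'f=0$. Then for $\lambda\ge0$ and $\epsilon>0$, uniformly in the sizes,*
$$\Pr\big(\mathbf P_m'f>(\lambda\sigma^2-\epsilon)b\big)\ge\exp\{-\lambda^2\sigma^2v/2+o(v)\}.$$

*Proof.* Choose $K$ so that $h=f\chi(|f|\le K)$ satisfies $\lambda\mathbf P_0'h^2\ge\lambda\sigma^2-\epsilon/2$ for large $n$. Put $\theta=\lambda b/m$. Under $Q$, draw the $j$-th sample from the law with density $1+\theta(h-\mathbf P_{j-1}'h)$ with respect to $\mathbf P_{j-1}'$.

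Since $m\theta\to0$, every $\phi\ge0$ satisfies
$$\mathbf E_Q\mathbf P_j'\phi\le(1+2K\theta)^m\mathbf P_0'\phi=(1+o(1))\mathbf P_0'\phi .$$
One draw at step $j$ has relative entropy at most $(1+o(1))\theta^2\mathbf P_{j-1}'h^2/2$. Hence $\mathcal K\le\lambda^2\sigma^2v/2+o(v)$.

For $\phi=f$ and for $\phi=fh=h^2$,
$$\mathbf P_j'\phi=\mathbf P_0'\phi+\theta\sum_{i<j}\operatorname{Cov}_{\mathbf P_i'}(\phi,h)+M_j(\phi), \tag{6.2}$$
where $M_j(\phi)$ is a $Q$-martingale with $\mathbf E_QM_j(\phi)^2=O(m/n)=o(b^2)$. The middle term is $O(b)$ in $L^1(Q)$. So $\mathbf P_j'\phi-\mathbf P_0'\phi\to0$ in $L^1(Q)$, uniformly in $j$. As $h$ is bounded, the same holds for $\operatorname{Cov}_{\mathbf P_j'}(f,h)-\mathbf P_0'h^2$.

Returning to (6.2), we get $\mathbf P_m'f/b-\lambda\mathbf P_0'h^2\to0$ in $Q$-probability. Now apply (6.1). ∎

The next two lemmas concern the number of large values. Let $Y_j$ be the chain in which $Y_j$, given $Y_{j-1}$, has the law $\mathrm{Bin}(n,Y_{j-1}/n)$. It is a martingale and is stochastically increasing in its starting point. Put
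$$D(a,c)=a\log(a/c)-a+c .$$
For $a\ge c$, this function decreases in $c$ and lies between $(a-c)^2/(2a)$ and $(a-c)^2/(2c)$.

**Lemma 6.2.** *Let $1\le y_0\le\dots\le y_T=o(n)$, where $y_0$ is an integer and $V=\sum_{j=1}^T1/y_j\to0$. For $0<\epsilon<1$,*
$$\log\Pr\big(Y_T\ge(1-\epsilon)y_T\mid Y_0=y_0\big)\ge-(1+o(1))\Big(1+\sum_{j=1}^TD(y_j,y_{j-1})\Big).$$

*Proof.* Let $\tau$ be the first $j$ with $Y_j>2y_j$. Under $Q$, multiply the success probability at step $j$ by $y_j/y_{j-1}$ for $j\le\tau$, and leave later steps unchanged.

Then $W_j=Y_{j\wedge\tau}/y_{j\wedge\tau}$ is a nonnegative $Q$-martingale with mean 1. Hence $\mathbf E_Q[Y_{j-1}\chi(\tau\ge j)]\le y_{j-1}$ and $\operatorname{Var}_QW_T\le V$. With $Q$-probability tending to one, $\tau>T$ and $Y_T\ge(1-\epsilon)y_T$.

For $c\le a=o(n)$, the relative entropy of $\mathrm{Bin}(n,a/n)$ with respect to $\mathrm{Bin}(n,c/n)$ is
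$$D(a,c)+D(n-a,n-c)\le D(a,c)+\frac{(a-c)^2}{n-c}\le(1+o(1))D(a,c).$$
Since $D$ is homogeneous of degree one, $\mathcal K\le(1+o(1))\sum_jD(y_j,y_{j-1})$. Now apply (6.1). ∎

**Lemma 6.3.** *Let $u=u_n\to\infty$ with $u=O(v)$, and let $Y_1$ have the law $\mathrm{Bin}(n,p)$, $p=b^2e^{-u}$. Fix $w>0$ and $0<\epsilon<1$, and put $N=wv/L_k(u)$. Then*
$$\Pr\Big(Y_m\ge(1-\epsilon)N,\ \max_{1\le j\le m}Y_j\le bn\Big)\ge\exp\{-u-wv+o(v)\}.$$

*Proof.* Note that $np=mve^{-u}$ and $wv/L(u)\le N\le wvm=o(n)$. Doob's inequality, (5.3) and Lemma 5.1(i) give
$$\Pr\big(\max_jY_j>bn\big)\le\exp\{-bn/m+np\,\psi_m(1/m)\}\le\exp\{-v/b+2v\}.$$
This is negligible, so it suffices to bound $\Pr(Y_m\ge(1-\epsilon)N)$ from below. By monotonicity we may decrease $p$. Passing to subsequences, we consider two cases.

*Case 1: $m\le v^{2/3}$.* Put $\theta_j=L_{j-1}(u)$ for $1\le j\le m$. Define $z_m=N$ and $z_{j-1}=z_je^{-\theta_j}$. Since $\psi(\theta_j)=\theta_{j-1}$,
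$$D(z_j,z_{j-1})=z_j\theta_j-z_{j-1}\theta_{j-1},\qquad 2\le j\le m .$$
Hence $\sum_jD(z_j,z_{j-1})\le wv$, and $z_j\theta_j\le wv$ for all $j$. In particular $uz_1\le z_2\le wv/L(u)=o(v)$.

Let $d=\lceil z_1\rceil$, so that $d\le v$ and $ud\le u+o(v)$. Decrease $p$ so that $np=ve^{-u}$. Then
$$\Pr(Y_1=d)\ge(np/d)^de^{-2np}\ge e^{-u+o(v)} .$$

Apply Lemma 6.2 from time 1, with $y_1=d$ and $y_j=\max\{z_j,v^{3/4}\}$ for $j\ge2$. This path is nondecreasing, ends at $N$, and has $V\le mv^{-3/4}\to0$. We have $D(y_j,y_{j-1})\le D(z_j,z_{j-1})$, except possibly when $j=2$ and $y_2=v^{3/4}$. In that case $D(y_2,y_1)\le v^{3/4}\log v$. The sum is therefore at most $wv+o(v)$, as required.

*Case 2: $m>v^{2/3}$.* By Lemma 5.1(ii), $N\sim wvm/2$. Fix $\eta\in(0,1)$ and put $J=\lceil\eta m\rceil$. Decrease $p$ so that $\mu=np=me^{-u}$. Then
$$\mathbf EY_J=\mu,\qquad\mathbf EY_J^2\le\mu^2+J\mu,\qquad\Pr(Y_J>0)\le7\mu/J,$$
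the last by (5.5). It follows that $\mathbf E[Y_J\chi(Y_J\ge J/14)]\ge\mu/2$. By the Cauchy–Schwarz inequality,
$$\Pr(Y_J\ge J/14)\ge\frac\mu{4(\mu+J)}\ge\frac{e^{-u}}8 .$$

For the remaining $T=m-J$ steps, apply Lemma 6.2 with
$$y_0=\lceil J/14\rceil,\qquad y_j=(\sqrt{y_0}+j\beta)^2,\qquad\beta=(\sqrt N-\sqrt{y_0})/T .$$
Here $V\le1/(\beta\sqrt{y_0})=O(v^{-1/2})$ and $\beta/\sqrt{y_0}=O(\sqrt v/m)\to0$. So $D(y_j,y_{j-1})\le(2+o(1))\beta^2$ uniformly in $j$. The sum is at most $(2+o(1))N/T\sim wv/(1-\eta)$. Letting $\eta\to0$ completes the proof. ∎

We now prove the lower bound. It suffices to consider subsequences on which $R_n(x)\to R<\infty$. Choose $r=r_n$ attaining the infimum in (2.3) up to $o(1)$. Along a further subsequence, $\ell(r)/v\to a$ and $s(r)\to\lambda\in[0,\infty]$, with $R=a+H_x(\lambda)$.

If $\sigma>0$ and $\lambda\ge x/\sigma^2$, then $R\ge x^2/(2\sigma^2)$. The bound follows from Lemma 6.1, applied with $n_j=n$ and parameter $(x+\epsilon)/\sigma^2$.

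Otherwise $\lambda<\infty$ and $y=x-\lambda\sigma^2>0$. By Lemma 5.1(i), $br\ge1/s(r)$, which is bounded away from zero. Let $A=\{f\ge r\}$ and $u=\ell(r)$. By (5.1), $u\to\infty$ and $\mathbf P_0(A)=b^2e^{-u}$. Also by (5.1), the measure $\mathbf P_0'=\mathbf P_0(\cdot\mid A^c)$ satisfies the assumptions of Lemma 6.1.

The sequence $Y_j=n\mathbf P_j(A)$ is the chain of Lemma 6.3. Given all the $Y_j$, the members of the samples outside $A$ form a resampling chain $\mathbf P_j'$ with sizes $n-Y_j$. Moreover,
$$\mathbf P_mf\ge rY_m/n+(1-Y_m/n)\,\mathbf P_m'f .$$
Take $w>\lambda y$. Since $rN/n=wb/s(r)$, we have $(1-\epsilon)rN/n\ge(y+2\epsilon)b$ for small $\epsilon$ and large $n$. The events of Lemmas 6.3 and 6.1 then together imply $\mathbf P_mf>xb$. Hence
$$\liminf v^{-1}\log\Pr(\mathbf P_mf>xb)\ge-a-w-\lambda^2\sigma^2/2 .$$
As $w\downarrow\lambda y$, the right side tends to $-a-H_x(\lambda)=-R$. Theorem 2.1 is proved. ∎

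## 7. Proofs of Theorems 2.2, 3.1–3.3 and 4.1

*Proof of Theorem 2.2.* Only levels with $\ell(r)\le Cv$ affect $\min\{R_n(x),C\}$. By Lemma 5.1(ii), $mL_k(u)\to2$ uniformly in $1\le u\le Cv$. The replacement therefore changes this minimum by $o(1)$. ∎

*Proof of Theorem 3.1.* (i) Assume (3.1). For each $r$, one of $\ell(r)/v$ and $s(r)$ is at least $\kappa_n(f)/2$. By (2.3) and (2.4), $R_n(x)\to x^2/(2\sigma^2)$, and the same holds for $-f$. By Theorem 2.1 both tails have the Gaussian exponent, which gives the MDP.

The MDP in turn implies
$$\lim_{x\to\infty}x^{-1}\limsup_{n\to\infty}v^{-1}\log\Pr(|\mathbf P_mf|>xb)=-\infty. \tag{7.1}$$
Taking $y=x$ in (2.2) gives $R_n(x)\le x\kappa_n(f)$ for $x\ge1$. So (7.1) implies (3.1), and the three statements are equivalent.

(ii) Necessity follows from (i) by contraction. For sufficiency, note that (7.1) is preserved under linear combinations. Thus, for any vector $\vec f$ of $d$ functions from $\Sigma$, the MDP holds for every nondegenerate centred combination $t'\vec f$. Degenerate centred combinations vanish almost surely. Put
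$$\mathcal I(z)=\sup_t\big(t'z-\tfrac12\operatorname{Var}t'\vec f\,\big)=\inf\{\rho_0^2(\mathbf G):\mathbf G\vec f=z\}.$$

A closed set disjoint from the ellipsoid $\{\mathcal I\le c\}$ is covered by finitely many closed half-spaces disjoint from it. This gives the upper bound in $\mathbb R^d$, and with it the lower bound at $z=0$.

Let $0<\mathcal I(z)<\infty$, and let $t$ attain the supremum. The half-space $\{w:t'w\ge t'z\}$ has probability $e^{-v\mathcal I(z)+o(v)}$, and $z$ is the only minimizer of $\mathcal I$ on it. By the upper bound, its part outside any neighbourhood of $z$ is negligible. This gives the lower bound in $\mathbb R^d$.

We pass to $\tau_\Sigma$ by the argument of [1]. Basic neighbourhoods involve finitely many functions, so the lower bound carries over. The set $\{\rho_0^2\le c\}$ is a continuous image of a weakly compact subset of $L^2(\mathbf P)$, hence compact. If it misses a closed set, finitely many basic neighbourhoods cover it and miss that set. The upper bound in $\mathbb R^d$, applied to the complement of their union, completes the proof. ∎

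*Proof of Theorem 3.2.* We have $n/m=v/b^2$ and $\log v=o(v)$. So (3.2) says that $\ell(\epsilon/b)/v\to\infty$ for every $\epsilon>0$, for both $f$ and $-f$. For $r<\epsilon/b$, Lemma 5.1(i) gives $s(r)>1/\epsilon$. Since $\ell$ is nondecreasing, (3.2) implies (3.1).

If $\liminf m/\log^*v>1$, then $mL_k(Cv)=O(1)$ for every $C$, by Lemma 5.1(ii) and (iii). Suppose that $\ell(\epsilon/b)\le Cv$ along a subsequence, for $f$ or for $-f$. Then $s(\epsilon/b)$ is bounded along it, and (3.1) fails. ∎

*Proof of Theorem 3.3.* By the strong law of large numbers, A holds almost surely for $\widehat{\mathbf P}_n$ and $f_n=f-\widehat{\mathbf P}_nf$.

(i) The quantity $(n/m)\widehat{\mathbf P}_n(|f_n|>\epsilon/b)$ is either zero or at least $1/m\ge e^{-O(v)}$. So (3.2) is equivalent to $b_n\max_{i\le n}|f(X_i)|\to0$. As $b_n$ decreases to zero, this is equivalent to $b_nf(X_n)\to0$. Theorem 3.2 and the two Borel–Cantelli lemmas give the claim.

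(ii) The admissible levels are $0<r\le M_n$, and all of them have $\ell(r)\le\log(mv)=o(v)$. Apply Theorem 2.2 and (2.3). ∎

*Proof of Theorem 4.1.* Put
$$U=nt/m,\qquad g=nt^2/m,\qquad w=(ntc_n)^{\gamma/(1+\gamma)} .$$
Then $\sqrt{n/m}\le U=O(n/m)$ and $U\to\infty$. By Lemma 5.1, $1\le mc_n\le U^{o(1)}$. Hence $w=U^{\gamma/(1+\gamma)+o(1)}$ and $L_k(w)\sim c_n$.

Take $v=\min\{g,w\}$, $b=(mv/n)^{1/2}$ and $f_n=(b/t)f$. Then (2.1) holds and $|\log b|=O(\log w)$. Along a subsequence, $v/g\to\alpha\in[0,1]$ and $w/v\to q\in[1,\infty]$, where $\alpha=1$ or $q=1$. Condition A holds for $f_n$ with variance $\alpha\sigma^2$, and our event is $\{\mathbf P_mf_n>b\}$.

Write the levels of $f_n$ as $r=(b/t)\rho w^{1/\gamma}$. Then
$$s(r)=\frac wv\cdot\frac{L_k(\ell(r))}{\rho\,c_n}.$$
Uniformly in $\rho\ge w^{-1/(2\gamma)}$ we have $\ell(r)\sim\rho^\gamma w$, and so $L_k(\ell(r))\ge(1/2+o(1))c_n$ by Lemma 5.1(iii). For smaller $\rho$ we use $L_k(\ell(r))\ge1/m\ge c_nw^{-o(1)}$. It follows that, along any sequence $\rho_n$:

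- if $\rho_n\to0$, then $s(r)\to\infty$;
- if $\rho_n\to\infty$, then $\ell(r)/v\to\infty$;
- if $\rho_n\to\rho\in(0,\infty)$, then $\ell(r)/v\to q\rho^\gamma$ and $s(r)\to q/\rho$.

Together with (2.4), this gives
$$R_n(1)\to\min_{0\le y\le1}\Big\{\frac{(1-y)^2}{2\alpha\sigma^2}+q\inf_{\rho>0}\Big(\rho^\gamma+\frac y\rho\Big)\Big\},$$
where only $y=0$ is allowed if $q=\infty$, and only $y=1$ if $\alpha=0$. The inner infimum equals $(1+\gamma)(y/\gamma)^{\gamma/(1+\gamma)}$. So the limit is finite and positive, and it equals the limit of the right side of (4.1) divided by $v$. Theorem 2.1 completes the proof. ∎

## References

1. A. de Acosta, On large deviations of empirical measures in the τ-topology. *J. Appl. Probab.* **31A** (1994).
2. F. Brosset, T. Klein, A. Lagnoux, P. Petit, Large deviations at the transition for sums of Weibull-like random variables. *Séminaire de Probabilités LI* (2022).
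3. P. Del Moral, S. Hu, L. Wu, Moderate deviations for mean field particle models. arXiv:1204.3308.
4. R. Douc, A. Guillin, J. Najim, Moderate deviations for particle filtering. *Ann. Appl. Probab.* **15** (2005).
5. B. Efron, Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** (1979).
6. P. Eichelsbacher, M. Löwe, Moderate deviations for i.i.d. random variables. *ESAIM Probab. Stat.* **7** (2003).
7. M. S. Ermakov, Large deviation principle for moderate deviation probabilities of bootstrap empirical measures. arXiv:1206.1459.
8. N. Gantert, R. van der Hofstad, W. König, Deviations of a random walk in a random scenery with stretched exponential tails. *Stochastic Process. Appl.* **116** (2006).
9. P. Hall, M. A. Martin, On bootstrap resampling and iteration. *Biometrika* **75** (1988).
10. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
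11. M. Ledoux, Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. H. Poincaré Probab. Statist.* **28** (1992).
12. A. V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I, II. *Theory Probab. Appl.* **14** (1969).
13. S. V. Nagaev, V. I. Vakhtel, Probability inequalities for a critical Galton–Watson process. *Theory Probab. Appl.* **50** (2006).
14. J. Trashorras, O. Wintenberger, Large deviations for bootstrapped empirical measures. *Bernoulli* **20** (2014).
15. A. T. A. Wood, Bootstrap relative errors and sub-exponential distributions. *Bernoulli* **6** (2000).

**Summary.** We find the logarithmic asymptotics of moderate deviation probabilities of a mean after any number of bootstrap resamplings, for every law with finite variance. The formula yields a necessary and sufficient condition for the moderate deviation principle. For Weibull tails, resamplings after the first change the Gaussian zone only by iterated logarithms. After about $\log^*n$ resamplings, Ermakov's sufficient conditions, adjusted to the effective sample size, become necessary.
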